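# Limits of region of attraction guarantees via first-order Taylor's expansion: derivative bounds versus remainder bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven designs based on Taylor's expansion start from a bound on the derivative of the nonlinearity, weaken it to a quadratic bound on a disturbance-like remainder, and then certify an ellipsoid. This paper quantifies how much of the region of attraction these steps can lose, for continuous-time systems with a stabilizable linearization and globally valid bounds. Regions are measured by the largest multiple of the remainder set that they contain. The losses depend on the state dimension $n$ and on a condition number $\kappa$ of one Riccati solution. Weakening the derivative bound costs a factor $O(n\sqrt\kappa)$, and the order $\sqrt\kappa$ is attained for every $n\ge2$. Restricting to ellipsoids afterwards costs $O(\sqrt n\,(1+\ln\kappa))$, which is attained for even $n$ and $\kappa\ge n^2$. The upper bounds compare arbitrary continuous state feedback with an explicit linear quadratic design, which sufficiently local and rich data recover within a factor of two.

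## 1. Introduction

When no model of a nonlinear system is available, a local stabilizer can still be computed from data collected near the equilibrium. The data locate the linearization, and Taylor's remainder is handled as an uncertainty [2, 3]. Guo, De Persis and Tesi [1] complemented such a design with an estimate of the region of attraction (RoA). Their first-order analysis assumes a bound on the variation of the Jacobian. It deduces that the remainder lies in a box scaled by $\|(x,u)\|^2$, and it tests an ellipsoid against every element of that box.

The authors of [1] note that their estimates can be conservative and propose tuning the parameters. This raises a prior question. How large a region does the first-order information permit, and at which step of the analysis is it lost?

*Related works.* Inner estimates of the RoA based on worst-case Taylor remainders were developed in [4]. The recent work [5] uses them to tune linear quadratic regulators (LQR). For quadratic nonlinearities, the works [6, 7, 8] derive estimates from quadratic constraints and compare them on examples. These results are sufficient conditions, and they do not bound the distance from the best achievable region.

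In the converse direction, nonlinear feedback is known to outperform linear feedback for some uncertain linear systems [9, 10]. The exact amount of Lipschitz uncertainty that feedback can tolerate was found in [11] for scalar discrete-time systems. These works concern global stabilizability rather than the size of a local region.

*Contributions.* We consider a stabilizable linearization and globally valid first-order bounds, and compare four radii,
$$\rho_{LQ}\le\rho_E\le\rho_R\le\rho_D .$$
The first is certified by the LQR with identity weights. The second is the best radius of an invariant ellipsoid. The last two are the best radii under the remainder bound and under the derivative bound, respectively. The main results are as follows.

- It holds that $\rho_D\le160\,n\sqrt\kappa\,\rho_{LQ}$ (Theorem 1). The bound comes from one time-invariant plant that agrees with the true one near the equilibrium and defeats every input signal.
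- For every $n\ge2$, there are systems with arbitrarily large $\kappa$ and $\rho_D\ge\sqrt\kappa\,\rho_R/250$ (Theorem 2).
- It holds that $\rho_R\le860\sqrt n\,(1+\ln\kappa)\,\rho_{LQ}$ (Theorem 3).
- For even $n$ and $\kappa\ge n^2$, this last order is attained by systems with $\rho_E\le\frac32\rho_{LQ}$ (Theorem 4).

In a fixed dimension, the worst-case loss from treating the remainder as a disturbance is thus a power of $\kappa$. The linear gain and the ellipsoid together lose only a logarithm.

The proofs borrow three known ideas: the adjoint description of null controllable regions under saturation [13], Lur'e–Postnikov Lyapunov functions [12], and Gaussian test vectors as used for bounding relaxation gaps [14].

Section 2 states the problem and the auxiliary lemmas. Section 3 gives the controller, and Section 4 proves the main results. Section 5 revisits the pendulum of [1], and Section 6 concludes.

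*Notation.* The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm, $\mathbb B$ for the closed unit ball, and $\preceq$ for the semidefinite order. The support function of a bounded set $\mathcal X$ is $p\mapsto\sup_{x\in\mathcal X}p^\top x$. The recurring symbols are listed below.

| Symbol | Meaning |
|---|---|
| $z=(x,u)$ | State and input |
| $\mathcal H$, $h$ | Remainder set and its support function |
| $P$, $K$, $\mathcal E$ | Riccati solution, LQR gain, certified ellipsoid |
| $G$, $g$ | Outer and inner radii of $P^{1/2}\mathcal H$ |
| $\kappa=G^2/g^2$ | Condition number |

## 2. Problem Formulation and Preliminaries

Consider the system
$$\dot x=Ax+Bu+R(z),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
where $(A,B)$ is stabilizable. Let $\mathcal H\subset\mathbb R^n$ be compact, convex and symmetric about the origin, with nonempty interior.

**Assumption 1.** The remainder $R$ is of class $C^1$, $R(0)=0$, and its Jacobian satisfies
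$$R'(z)\zeta\in2\|z\|\,\|\zeta\|\,\mathcal H\qquad\forall z,\zeta\in\mathbb R^{n+m}.$$

Integration along a ray gives $R(z)\in\|z\|^2\mathcal H$. Hence, every solution of (1) solves the differential inclusion
$$\dot x\in Ax+Bu+\|z\|^2\mathcal H .\tag{2}$$

By a feedback we mean a continuous map $u=k(x)$ with $k(0)=0$. A feedback *attracts* a set if all maximal closed-loop solutions starting in the set exist for all $t\ge0$ and tend to the origin. A set is *invariant* if no solution leaves it.

**Definition 1** (*Guaranteed radii*). The numbers $\rho_D$, $\rho_R$ and $\rho_E$ are the suprema of those $\rho$ for which some feedback, respectively,

- attracts $\rho\mathcal H$ for every system (1) satisfying Assumption 1;
- attracts $\rho\mathcal H$ for (2);
- attracts, and renders invariant for (2), an origin-centered ellipsoid containing $\rho\mathcal H$.

**Problem 1** (*Conservatism of the first-order analysis*). Determine how large $\rho_D/\rho_R$ and $\rho_R/\rho_E$ can be, and find a data-driven design whose distance from these radii is guaranteed.

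**Remark 1** (*Relation to* [1]). Assumption 2 of [1] reads $|\partial R_i/\partial z_j|\le L_i\|z\|$. When it holds globally, it implies Assumption 1 for the box $\mathcal H$ with half-widths $\sqrt{n+m}\,L_i/2$, which is the polytope used in [1]. Conversely, it follows from Assumption 1 for the box with half-widths $L_i/2$.

Every ellipsoid accepted by [1, Proposition 1] is invariant and attracted for (2). Therefore, no choice of the parameters in that test gives a radius above $\rho_E$. ■

### 2.1. Riccati equation

Let $P\succ0$ be the stabilizing solution of
$$A^\top P+PA-PBB^\top P+I=0,\tag{3}$$
and let $K=-B^\top P$. Define
$$G=\max_{\|q\|=1}h(P^{1/2}q),\qquad g=\min_{\|q\|=1}h(P^{1/2}q),\qquad\kappa=G^2/g^2,$$
so that $g\mathbb B\subseteq P^{1/2}\mathcal H\subseteq G\mathbb B$. If $\mathcal H$ is a ball, $\kappa$ is the usual condition number of $P$. Set
$$\mathcal E=\Big\{x:\ x^\top Px<\frac1{4G^2}\Big\},\qquad\rho_{LQ}=\frac1{2G^2}.$$
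Then $\rho\mathcal H\subset\mathcal E$ exactly when $\rho<\rho_{LQ}$.

We use the coordinates $y=P^{1/2}x$ and the matrices
$$F=P^{1/2}(A+BK)P^{-1/2},\qquad C=\begin{bmatrix}I\\K\end{bmatrix}P^{-1/2},\qquad D=C^\top C\succ0 .$$
By (3), one has $F+F^\top=-D$, and (1) becomes
$$\dot y=-F^\top y-C^\top z+P^{1/2}R(z).\tag{4}$$
The real parts of the eigenvalues of $F$, with multiplicity, are denoted by $-\sigma_1,\dots,-\sigma_n<0$.

### 2.2. Support functions of invariant sets

The first lemma gives a restriction on invariant sets that does not involve the feedback.

**Lemma 1.** Let $H$ be the support function of a nonempty bounded set that is invariant for (2) under some feedback. Then, for every $C^1$ curve $p$ in $\mathbb R^n\setminus\{0\}$ and every $t\ge0$,
$$H(p(0))\le H(p(t))+\int_0^t\frac{\|\dot p+A^\top p\|^2+\|B^\top p\|^2}{4h(p)}\,ds .$$

The proof is given in Appendix A.

### 2.3. Dissipative matrices

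**Lemma 2.** For any Hurwitz matrix $F$ and any $C$ with $F+F^\top=-C^\top C$,
$$\int_0^\infty\|Ce^{Ft}q\|\,dt\le3\|q\|\Big(\sum_i\frac1{\sigma_i}\Big)^{1/2}\qquad\forall q,$$
where the $-\sigma_i$ are the real parts of the eigenvalues of $F$.

To separate time scales, define for $\alpha\ge0$ the possibly degenerate ellipsoid
$$\mathcal B_\alpha=\Big\{q:\int_0^\infty e^{\alpha t}\|Ce^{Ft}q\|^2dt\le1\Big\}.$$
Write it as the image of a unit ball under an injective matrix $E_\alpha$, and let $Y_\alpha=E_\alpha E_\alpha^\top$. The support function of $\mathcal B_\alpha$ is then $v\mapsto(v^\top Y_\alpha v)^{1/2}$.

**Lemma 3.** (i) The matrix $Y_\alpha$ is continuous and nonincreasing in $\alpha$. It equals $I$ for $\alpha=0$ and vanishes for large $\alpha$. Moreover, $e^{Ft}\mathcal B_\alpha\subseteq e^{-\alpha t/2}\mathcal B_\alpha$ for $t\ge0$.

(ii) Let $\|v\|=1$, $0\le\alpha<\beta$ and $\Delta=v^\top(Y_\alpha-Y_\beta)v>0$. There is a matrix $W=E_\alpha\widetilde WE_\alpha^\top$, with $\widetilde W\succeq0$ and $\operatorname{tr}\widetilde W\le1$, such that
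$$FW+WF^\top\preceq\beta W,\qquad\operatorname{tr}(DW)\le\beta,\qquad\frac{\Delta^2}{5n}\le v^\top Wv\le1 .$$

Lemmas 2 and 3 are proved in Appendices B and C.

### 2.4. Gaussian averaging

For a unit vector $v$, let
$$c(q)=\frac{\|Cq\|^2}{4\max\{|v^\top q|,\,2/\kappa\}} .$$

**Lemma 4.** Let $\varphi:\mathbb R^n\to\mathbb R$ be convex and Lipschitz, with
$$\varphi(q)\le\varphi(e^{Ft}q)+\int_0^tc(e^{Fs}q)\,ds\qquad\forall q,\ \forall t\ge0 .\tag{5}$$
Let $\Phi(X)$ be the expectation of $\varphi$ under the centered Gaussian law with covariance $X$. Suppose that $X(t)\succeq0$ is $C^1$ on $[0,t_1]$, that $\dot X\succeq FX+XF^\top$, and that $s_0^2\le v^\top X(t)v\le4$ for some $s_0>0$. Then
$$\Phi(X(0))\le\Phi(X(t_1))+\frac{1+\ln\kappa}{4s_0}\int_0^{t_1}\operatorname{tr}(DX(t))\,dt .$$

The proof is given in Appendix D.

## 3. Data-driven controller design

The factor $\|z\|^2$ in (2) is also the running cost associated with (3). This leads to the following variant of the textbook Lyapunov estimate [12], which serves as our benchmark.

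**Proposition 1.** The feedback $u=Kx$ makes the origin of (2) locally exponentially stable, attracts $\mathcal E$ and renders it invariant. In particular, $\rho_{LQ}\le\rho_E\le\rho_R\le\rho_D$.

*Proof.* Along the closed loop, $V=x^\top Px$ satisfies
$$\dot V\le-\|z\|^2+2h(Px)\|z\|^2\le-\|z\|^2\big(1-2G\sqrt V\big).$$
The bracket is positive on $\mathcal E$. The last two inequalities between the radii follow from Definition 1. □

Suppose now that $(A,B)$ is unknown. Arrange $T$ samples of $z$ and $\dot x$ as the columns of $Z_0$ and $X_1$. Assume that $Z_0$ has full row rank and, as in [1], that $\|R\|\le\gamma$ at the samples. The least-squares estimate $[\widehat A\ \ \widehat B]=X_1Z_0^\dagger$ then differs from $[A\ \ B]$ in norm by at most
$$\eta=\gamma\sqrt T\,\|Z_0^\dagger\|.$$
Hats indicate the quantities of Section 2.1 computed from this estimate.

**Proposition 2.** If $(\widehat A,\widehat B)$ is stabilizable and $8\eta\|\widehat P\|\le1$, then $u=\widehat Kx$ attracts $\frac34\widehat{\mathcal E}$ and renders it invariant for (2). Moreover, $\frac34\widehat{\mathcal E}\supseteq\frac12\mathcal E$.

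*Proof.* For $\widehat V=x^\top\widehat Px$, the estimation error adds at most $2\eta\|\widehat P\|\|z\|^2$ to the derivative. Thus
$$\tfrac{d}{dt}\widehat V\le-\|z\|^2\big(\tfrac34-2\widehat G\,\widehat V^{1/2}\big),$$
which gives the first claim.

With zero remainder, the same computation and the optimality of the LQR give $P\preceq\frac43\widehat P$. Hence $2\eta\|P\|\le\frac13$. Exchanging the two linear systems now gives $\widehat P\preceq\frac32P$, and so $\widehat G^2\le\frac32G^2$. It follows that $\widehat{\mathcal E}\supseteq\frac23\mathcal E$. □

If a fixed full-rank configuration of noise-free samples is scaled by $\varepsilon$, one can take $\gamma=O(\varepsilon^2)$, and then $\eta=O(\varepsilon)$. Proposition 2 therefore applies to such experiments when they are close enough to the equilibrium.

## 4. Limits on the region of attraction

### 4.1. Derivative bound

We first bound what can be guaranteed from the linearization and Assumption 1. The plant constructed below removes the control authority over the modes of $F$ successively as $\|z\|$ grows, beginning with the slowest.

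**Theorem 1.** There is $\varepsilon>0$, depending only on $(A,B,\mathcal H)$, with the following property. For every $R_0$ satisfying Assumption 1, there is a remainder $R$ that satisfies Assumption 1, equals $R_0$ for $\|z\|\le\varepsilon$, and is such that every bounded solution of (1) on $[0,\infty)$, under any measurable input, has
$$x(0)\in160\,n\sqrt\kappa\;\mathcal E .$$
In particular, $\rho_D\le160\,n\sqrt\kappa\,\rho_{LQ}$.

*Proof.* First, we treat $R_0=0$. Let $a_i=\sum_{j:\,\sigma_j\le\sigma_i}\sigma_j$. For $k\in\mathbb Z$, let $\Pi_k$ be the orthogonal projection onto the real spectral subspace of $F$ associated with the eigenvalues for which $a_i\le4^k$. These subspaces are nested, with $\Pi_k=0$ for very negative $k$ and $\Pi_k=I$ for large $k$. Since they are $F$-invariant,
$$\|C\Pi_k\|^2\le\operatorname{tr}(\Pi_kD\Pi_k)=2\sum_{a_i\le4^k}\sigma_i\le2\cdot4^k .\tag{6}$$

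Fix a smooth nondecreasing function $\theta$ with $\theta=0$ on $(-\infty,1]$, $\theta=1$ on $[2,\infty)$ and $r\theta'(r)\le\frac32$. It exists because $\frac32\ln2>1$. With $r_k=2^{k+1}/g$, define
$$\Pi(r)=\Pi_{k-1}+\theta(r/r_k)(\Pi_k-\Pi_{k-1}),\qquad r_k\le r\le r_{k+1},$$
and
$$R(z)=P^{-1/2}\,\Pi(\|z\|)\,C^\top z .$$
This function is smooth and vanishes near the origin. For $r=\|z\|\in[r_k,r_{k+1}]$, inequality (6) and the nesting give
$$\|P^{1/2}R'(z)\|\le\|C\Pi(r)\|+r\|C\Pi'(r)\|\le\tfrac52\sqrt2\,2^k\le2g\|z\| .$$
As $g\mathbb B\subseteq P^{1/2}\mathcal H$, Assumption 1 holds.

Next, take a bounded solution, and let $q(t)=e^{Ft}q_0$ with $\|q_0\|=1$. Write $\Pi_j^\perp=I-\Pi_j$. By (4),
$$\Big|\frac d{dt}\,q^\top y\Big|=\big|q^\top(I-\Pi(\|z\|))C^\top z\big|\le\sum_{j\in\mathbb Z}r_{j+2}\|C\Pi_j^\perp q\| .\tag{7}$$
Indeed, for $\|z\|\in[r_k,r_{k+1}]$, the matrix $I-\Pi(\|z\|)$ is a convex combination of $\Pi_{k-1}^\perp$ and $\Pi_k^\perp$.

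Invariance gives $\Pi_j^\perp F=\Pi_j^\perp F\Pi_j^\perp$. Hence $\Pi_j^\perp q(t)$ evolves under the compression of $F$ to the range of $\Pi_j^\perp$. This compression has the eigenvalues with $a_i>4^j$, and it satisfies the hypothesis of Lemma 2 with the restriction of $C$. Integrating (7) and maximizing over $q_0$ therefore yields
$$\|y(0)\|\le\frac{24}g\sum_j2^j\Big(\sum_{a_i>4^j}\frac1{\sigma_i}\Big)^{1/2}\le\frac{48}g\sum_l\Big(\sum_{i\in I_l}\frac{4^l}{\sigma_i}\Big)^{1/2},$$
where $I_l=\{i:4^l<a_i\le4^{l+1}\}$.

Let $n_l$ be the cardinality of $I_l$. For $i\in I_l$, one has
$$4^l<a_i\le4^{l-1}+(n_{l-1}+n_l)\sigma_i ,$$
so that $4^l/\sigma_i\le\frac43(n_{l-1}+n_l)$. By the Cauchy–Schwarz inequality,
$$\|y(0)\|\le\frac{48}g\sum_l\sqrt{\tfrac43\,n_l(n_{l-1}+n_l)}\le\frac{48\sqrt{8/3}\;n}g<\frac{79n}g .$$

Finally, consider a general $R_0$. Take $\varepsilon$ so small that $R$ vanishes for $\|z\|\le3\varepsilon$. Let $\phi$ be smooth, with $\phi(r)=r$ for $r\le\varepsilon$, $\phi(r)=0$ for $r\ge3\varepsilon$, $0\le\phi(r)\le r$ and $|\phi'|\le1$. The map $\pi(z)=\phi(\|z\|)z/\|z\|$ satisfies $\|\pi'\|\le1$ and $\|\pi(z)\|\le\|z\|$. Thus $R+R_0\circ\pi$ satisfies Assumption 1 and equals $R_0$ for $\|z\|\le\varepsilon$.

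The added term increases the bound (7) by at most $9G\varepsilon^2\|e^{Ft}\|$, whose integral is below $n/g$ for small $\varepsilon$. Hence $\|y(0)\|<80n/g$, which is the asserted inclusion. □

The exponent of $\kappa$ cannot be lowered, and the whole factor $\sqrt\kappa$ can be lost in passing from (1) to (2).

**Theorem 2.** For every $n\ge2$, there are systems with $B=0$, $\mathcal H=\mathbb B$ and arbitrarily large $\kappa$ such that
$$\rho_D\ge\frac{\sqrt\kappa}{250}\,\rho_R .$$

*Proof.* For large $M$, take
$$A=\operatorname{diag}\left(\begin{bmatrix}-1&M^2\\-1&-1\end{bmatrix},\,-I_{n-2}\right).$$
Write $x'=(x_3,\dots,x_n)$ and $\xi=(x_1,Mx_2,x')$, so that $\|x\|\le\|\xi\|\le M\|x\|$. The first two equations of (1) read
$$\dot\xi_1=-\xi_1+M\xi_2+R_1,\qquad\dot\xi_2=-M\xi_1-\xi_2+MR_2 .$$
Since $B=0$,
$$x^\top Px=\int_0^\infty\|e^{At}x\|^2dt=\big(\tfrac14+o(1)\big)(\xi_1^2+\xi_2^2)+\tfrac12\|x'\|^2$$
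as $M\to\infty$. Therefore $\kappa/M^2\to1$.

To bound $\rho_D$ from below, set $u=0$ and let $R$ satisfy Assumption 1. Consider the Lur'e–Postnikov function
$$U=\tfrac12\|\xi\|^2-\psi,\qquad\psi=\int_0^{x_1}R_2(s,0,x')\,ds .$$
One has $|\psi|\le\|\xi\|^3$ and $\|\nabla\psi\|\le3\|\xi\|^2$. Differentiation gives
$$\dot U=-\|\xi\|^2+\sum_{j\ne2}\xi_jR_j+M\xi_2\big[R_2(x)-R_2(x_1,0,x')\big]+\sum_{j\ne2}\frac{\partial\psi}{\partial x_j}(\xi_j-R_j).$$
By the derivative bound, the square bracket has modulus at most $2\|\xi\||\xi_2|/M$, which cancels the large factor $M$. Hence
$$\dot U\le-\|\xi\|^2\big(1-6\|\xi\|-3\|\xi\|^2\big)<0\qquad\text{for }0<\|\xi\|\le\tfrac18 .$$
The function $U$ is positive definite on this ball. It exceeds $0.0058$ on the boundary and is below $0.0049$ for $\|\xi\|\le\frac1{11}$. The smaller ball is therefore attracted, and $\rho_D\ge1/(11M)$.

To bound $\rho_R$ from above, use polar coordinates $(r,\vartheta)$ in the plane $(\xi_1,\xi_2)$. Whatever the input, (2) allows
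$$MR_2=16\,\xi_1^2\xi_2/r^2,\qquad R_j=0\ \ (j\ne2),$$
as long as $r\ge16/M$. With this choice,
$$\dot r/r=-1+16\cos^2\vartheta\sin^2\vartheta,\qquad\dot\vartheta=-M+O(1).$$
Over each revolution, $\ln r$ increases by $2\pi/M+O(M^{-2})$, and within a revolution it varies by $O(1/M)$. The solution from $x=20M^{-2}e_2$ has $r(0)=20/M$. For large $M$, it stays in $\{r\ge16/M\}$ and diverges. Thus $\rho_R\le20/M^2$ and $\rho_D/\rho_R\ge M/220$. □

### 4.2. Remainder bound

For the inclusion (2), the dependence on $\kappa$ is only logarithmic.

**Theorem 3.** For all $(A,B)$ and $\mathcal H$ as in Section 2,
$$\rho_R\le860\sqrt n\,(1+\ln\kappa)\,\rho_{LQ}.$$

*Proof.* Replacing $z$ by $Gz$ replaces $\mathcal H$ by $\mathcal H/G$. It changes neither $\kappa$ nor the ratios of the radii. We may therefore assume that $G=1$, so that $g^2=1/\kappa$ and $\rho_{LQ}=\frac12$. Fix a unit vector $v\in P^{1/2}\mathcal H$, and write $\ell=1+\ln\kappa$.

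First, we associate a norm with a feedback that attracts $\rho\mathcal H$, where $\rho>0$. Let $\mathcal X$ be the set of all states visited by solutions starting in $\rho\mathcal H$. This set is invariant. It is also bounded. Indeed, if $b\mathbb B\subseteq\mathcal H$ and $\|x\|>\|[A\ \ B]\|/b$, the remainder $b\|z\|^2x/\|x\|$ keeps $\|x\|$ increasing. Hence
$$N(q)=\sup_{x\in\mathcal X}|q^\top P^{1/2}x|$$
is a norm, and $N(q)\ge\rho|v^\top q|$.

For $q(t)=e^{Ft}q$ and $p(t)=P^{1/2}q(t)$, equation (3) gives $(\dot p+A^\top p,\,B^\top p)=-Cq(t)$. Applying Lemma 1 to $\pm p$ on arbitrary time intervals shows that, for $q\neq0$ and almost all $t$,
$$\frac d{dt}N(q(t))\ge-\frac{\|Cq(t)\|^2}{4h(P^{1/2}q(t))}.\tag{8}$$
Now $h(P^{1/2}q)\ge\max\{|v^\top q|,\,g\|q\|\}$ and $\frac d{dt}\|q\|=-\|Cq\|^2/(2\|q\|)$. Integrating (8) over $[0,\infty)$ gives $N(q)\le\|q\|/(2g)$. Consequently, $N(q)\ge1$ implies $h(P^{1/2}q)\ge2/\kappa$. By (8), the convex function $\varphi=\max\{N,1\}$ satisfies (5).

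Next, we compare two time scales. Put
$$M(\alpha)=\max_{q\in\mathcal B_\alpha}N(q)\le\frac1{2g}.$$
Take $\alpha<\beta$, $\Delta$ and $W$ as in Lemma 3(ii), and take $q\in\mathcal B_\beta$ with $N(q)=M(\beta)$. Let $\lambda=1/25$, define $t_1$ by $e^{\beta t_1}=4$, and set
$$X(t)=e^{Ft}qq^\top e^{F^\top t}+\lambda^2e^{\beta t}W,\qquad0\le t\le t_1 .$$
The second term keeps the variance along $v$ away from zero, and hence controls the denominator of $c$. By Lemma 3 and $\|q\|\le1$,
$$\dot X\succeq FX+XF^\top,\qquad\frac{\lambda^2\Delta^2}{5n}\le v^\top Xv\le4,\qquad\int_0^{t_1}\operatorname{tr}(DX)\,dt\le1+3\lambda^2 .$$

Jensen's inequality gives $\Phi(X(0))\ge\sqrt{2/\pi}\,M(\beta)$. At the final time, $e^{Ft_1}q\in\frac12\mathcal B_\beta$. Moreover, since $\operatorname{tr}\widetilde W\le1$, the Gaussian mean of $N$ with covariance $W$ is at most $M(\alpha)$. Thus
$$\Phi(X(t_1))\le1+\tfrac12\sqrt{2/\pi}\,M(\beta)+2\lambda M(\alpha).$$
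Lemma 4 now yields
$$\tfrac12\sqrt{2/\pi}\,M(\beta)\le1+2\lambda M(\alpha)+14.1\,\frac{\ell\sqrt n}\Delta .$$
As $\ell\sqrt n/\Delta\ge1$, it follows that
$$M(\beta)\le\tfrac14M(\alpha)+38\,\frac{\ell\sqrt n}\Delta .\tag{9}$$

Finally, by Lemma 3(i), there are $\alpha_0>\alpha_1>\dots>0$ with $v^\top Y_{\alpha_k}v=1-2^{-k-1}$. Apply (9) with $\beta=\alpha_k$, $\alpha=\alpha_{k+1}$ and $\Delta=2^{-k-2}$. Since $M$ is bounded, iteration gives
$$M(\alpha_0)\le38\,\ell\sqrt n\sum_{k\ge0}4^{-k}2^{k+2}=304\,\ell\sqrt n .$$
On the other hand, $M(\alpha_0)\ge\rho\,(v^\top Y_{\alpha_0}v)^{1/2}=\rho/\sqrt2$. Hence $\rho\le430\,\ell\sqrt n=860\,\ell\sqrt n\,\rho_{LQ}$. □

The two factors in Theorem 3 are needed simultaneously. No other choice of invariant ellipsoid removes them, even with nonlinear feedback.

**Theorem 4.** For every even $n\ge2$ and every $\kappa_0\ge n^2$, there are single-input systems, with $\mathcal H$ a ball and $\kappa$ arbitrarily close to $\kappa_0$, such that
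$$\rho_E\le\frac32\,\rho_{LQ},\qquad\rho_R\ge\frac{\sqrt n\,\ln\kappa}{2100}\,\rho_{LQ}.$$

*Proof.* Identify $\mathbb R^n$ with $\mathbb C^d$, where $n=2d$, keeping the real inner product. Let $J=\operatorname{diag}(\mathrm i\omega_1,\dots,\mathrm i\omega_d)$ with rationally independent $\omega_j>0$. Put
$$v=\frac{(1,\dots,1)}{\sqrt d},\qquad b=\mathrm iv,\qquad\epsilon=\kappa_0^{-1/2},\qquad S=vv^\top+\epsilon(I-vv^\top).$$
For parameters $\omega,\mu>0$, take $A=S^{-1}(I+\omega J)S$, $B=\mu S^{-1}b$ and $\mathcal H=\mu\mathbb B$. In the coordinates $\xi=Sx/\mu$, the set $\mathcal H$ becomes $S\mathbb B$, and (2) reads
$$\dot\xi\in(I+\omega J)\xi+bu+\big(u^2+\mu^2\|S^{-1}\xi\|^2\big)S\mathbb B .\tag{10}$$

First, we evaluate $\rho_{LQ}$. The pair $(I+\omega J,b)$ is controllable, and all its eigenvalues have real part $1$. As $\mu\to0$, the Riccati solution in the coordinates $\xi$ tends to the stabilizing solution with zero state weight. That solution is the inverse of
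$$\int_0^\infty e^{-2t}e^{-\omega Jt}bb^\top e^{\omega Jt}dt .$$
By the Riemann–Lebesgue lemma, this integral tends to $I/(2n)$ as $\omega\to\infty$. Choose $\mu=\mu(\omega)\to0$ so fast that the Riccati solution tends to $2nI$. Then $G^2\to2n$, $\kappa\to\kappa_0$ and $\rho_{LQ}\to1/(4n)$.

Next, we bound $\rho_R$ from below. For unit vectors $\nu$, let
$$\psi(\nu)=\frac{(b^\top\nu)^2}{4\|S\nu\|}.$$
Rotate the complex coordinates of $\nu$ by independent uniform phases, and let $Z$ be their sum. Then $\mathbb E|Z|^2=1$ and $\mathbb E|Z|^4\le2$, so the Paley–Zygmund inequality gives $\mathbb P(|Z|\ge\frac12)\ge\frac14$. The argument $\vartheta$ of $Z$ is uniform and independent of $|Z|$.

For the rotated vector, $v^\top\nu=\operatorname{Re}Z/\sqrt d$ and $b^\top\nu=\operatorname{Im}Z/\sqrt d$. Also, $\|S\nu\|\le|v^\top\nu|+\epsilon$ and $\epsilon\sqrt d\le\sqrt\epsilon$. The mean of $\psi$ over the phases is therefore at least
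$$\frac1{32\sqrt d}\,\mathbb E\,\frac{\sin^2\vartheta}{|\cos\vartheta|+2\sqrt\epsilon}\ge\frac1{64\sqrt d}\ln\Big(1+\frac1{4\sqrt\epsilon}\Big)\ge\frac{\ln\kappa_0}{1024\sqrt n}=:4r_0 .$$
The first inequality keeps only $|\cos\vartheta|\le\frac12$, and the second uses $\ln(1+s/4)\ge\frac14\ln s$. By Weyl's equidistribution theorem, which holds uniformly in $\nu$, there is $s_1>0$ such that the mean of $\psi(e^{Js}\nu)$ over $[0,s_1]$ is at least $3r_0$ for every $\nu$.

Write $\xi=r\nu$ with $r=\|\xi\|$, and apply the continuous feedback
$$u=-\frac r{r_0}\,\frac{b^\top\nu}{2\|S\nu\|}.$$
For $0<r\le r_0$, the inclusion (10) gives
$$\frac{\dot r}r\le1-\frac{\psi(\nu)}{r_0}+\frac{\mu^2r_0}{\epsilon^2},\qquad\dot\nu=\omega J\nu+O(1),$$
where the $O(1)$ term is uniform in $\omega$. For large $\omega$, $\ln r$ thus decreases by at least $s_1/\omega$ over each interval of length $s_1/\omega$. It rises by at most $2s_1/\omega$ within such an interval. Solutions with $r(0)\le r_0/2$ therefore stay in $\{r\le r_0\}$ and converge exponentially. Since $S\mathbb B\subseteq\mathbb B$, we get $\rho_R\ge r_0/2$, and hence
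$$\liminf_{\omega\to\infty}\frac{\rho_R}{\rho_{LQ}}\ge\frac{\sqrt n\,\ln\kappa_0}{2048}.$$

Finally, we bound $\rho_E$. Fix $\rho>0$. Suppose that, along a sequence $\omega\to\infty$, some feedback renders invariant an ellipsoid containing $\rho S\mathbb B$. Write its support function as $H(p)=(p^\top Qp)^{1/2}$, where $Q\succeq\rho^2S^2$. Lemma 1, applied in the coordinates $\xi$ to the adjoint solution $p(t)=e^{-t}e^{\omega Jt}p$, gives
$$H(p)\le H(p(t))+\int_0^t\frac{(b^\top p(s))^2}{4\|Sp(s)\|}\,ds .\tag{11}$$
The integrand is at most $e^{-s}\|p\|/(4\epsilon)$. Letting $t\to\infty$ bounds $Q$ independently of $\omega$, so a subsequence converges to some $Q_\infty\succ0$.

Taking $t=s/\omega$ in (11) gives $H_\infty(p)\le H_\infty(e^{Js}p)$ for all $s\ge0$. These rotations are dense in the group of diagonal unitary matrices, so $H_\infty$ is invariant under that group. As $b=\mathrm iv$, the numbers
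$$a_b=(b^\top Q^{-1}b)^{1/2},\qquad a_v=(v^\top Q^{-1}v)^{1/2}$$
satisfy $a_b/a_v\to1$. Also $a_v\le1/\rho$, because the ellipsoid contains $\rho v$.

Differentiating (11) at $t=0$ gives
$$p^\top(I+\omega J)Qp\le\frac{(b^\top p)^2}{4\|Sp\|}\qquad\text{whenever }p^\top Qp=1 .$$
Choose a $Q$-orthonormal basis with $b^\top p_j=v^\top p_j=0$ for $j\ge3$ and $|v^\top p_1|=|v^\top p_2|=a_v/\sqrt2$. Summing over this basis and using $\|Sp\|\ge|v^\top p|$, we obtain
$$n=\operatorname{tr}(I+\omega J)\le\frac{\sqrt2\,a_b^2}{4a_v}.$$
In the limit, $\rho\le\sqrt2/(4n)$. Hence $\limsup_{\omega\to\infty}\rho_E/\rho_{LQ}\le\sqrt2$, and both claims hold for large $\omega$. □

**Remark 2** (*Scope of the bounds*). Theorem 1 bounds the region in every direction, whereas Theorems 2–4 concern the radii of Definition 1. The factor $n$ in Theorem 1 and the numerical constants are not claimed to be optimal. The results concern first-order information only. Samples far from the equilibrium, or a higher-order model, may exclude the unfavorable plants and permit larger regions. ■

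## 5. Numerical example

The inverted pendulum of [1, Section 5.1] has
$$A=\begin{bmatrix}0&1\\0.98&-1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad\mathcal H=\{0\}\times[-\bar h,\bar h],\quad\bar h=1.4697 .$$
Here $\mathcal H$ is a segment, so the radii describe the recoverable initial velocities at $x_1=0$. The theorems of Section 4 require $\mathcal H$ to have an interior, but Proposition 1 does not. With the exact linearization, it gives
$$P\approx\begin{bmatrix}4.6204&2.3801\\2.3801&1.6001\end{bmatrix},\qquad u\approx-2.3801x_1-1.6001x_2,$$
and certifies $|x_2|<1/(2\bar hP_{22})\approx0.2126$.

For an upper bound, take $R=\bar h\|z\|^2e_2$, which satisfies Assumption 1, and let $s=1.6x_1+x_2$. Every input gives
$$\dot s=0.8s-0.3x_1-0.2x_2+u+\bar h\|z\|^2\ge0.8s-\frac{1.13}{4\bar h}.$$
Thus no controller can guarantee recovery from $x=(0,x_2)$ with $x_2>0.2403$. The LQR certificate attains at least $88\%$ of the best possible radius.

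For comparison, the condition of [1, Proposition 1] with gain $[K_1\ \ K_2]$ and decay rate $w$ requires $2\bar h(1+K_2^2)|x_2|<w$ on this axis. With the values $K_2=-8.887$ and $w=1$ used there, this means $|x_2|<0.0043$. The level printed in [1] corresponds to an intercept of about $0.16$, which does not satisfy that condition. Both values lie below the intercept certified here.

## 6. Conclusion

For a stabilizable linearization with globally valid first-order bounds, this paper has separated two sources of conservatism in Taylor-based RoA estimation. In each fixed dimension $n\ge2$, treating the remainder as a disturbance has a worst-case cost of order $\sqrt\kappa$. After that step, a single Riccati equation gives a radius within $O(\sqrt n\,(1+\ln\kappa))$ of the best continuous feedback. For even $n$ and $\kappa\ge n^2$, no method based on invariant ellipsoids has a better worst-case order.

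Substantially larger estimates for ill-conditioned systems must therefore use more than the remainder bound, as the Lyapunov function in Theorem 2 does. The optimal dependence on $n$ under the derivative bound, and the corresponding limits for higher-order expansions, remain open.

## Appendix A. Proof of Lemma 1

Choose a measurable $\varrho(s)\in\mathcal H$ with $p(s)^\top\varrho(s)=h(p(s))$. From any point of the invariant set, Carathéodory's theorem provides a closed-loop solution with remainder $\|z\|^2\varrho(s)$. It stays in the bounded set and hence exists on $[0,t]$.

With $\zeta=(\dot p+A^\top p,\,B^\top p)$, one has
$$\frac d{ds}\,p^\top x=\zeta^\top z+h(p)\|z\|^2\ge-\frac{\|\zeta\|^2}{4h(p)} .$$
Integrate, use $p(t)^\top x(t)\le H(p(t))$, and take the supremum over the initial point. □

## Appendix B. Proof of Lemma 2

Pass to complex orthonormal coordinates in which $F$ is upper triangular. The columns $c_j$ of $C$ then satisfy $\|c_j\|^2=2\sigma_j$. Let $q(t)=e^{Ft}q$.

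Each tail $(q_j,\dots,q_n)$ evolves autonomously, and its squared norm has derivative $-\|\zeta_j\|^2$, where $\zeta_j=\sum_{i\ge j}c_iq_i$. Hence $\|\zeta_j\|_{L^2}\le\|q\|$. Since $c_jq_j=\zeta_j-\zeta_{j+1}$, with $\zeta_{n+1}=0$, it follows that
$$\int_0^\infty\|q(t)\|^2dt\le\tau\|q\|^2,\qquad\tau=2\sum_j\frac1{\sigma_j}.$$
Integration by parts and two applications of this bound give
$$\int_0^\infty t^2\|Cq(t)\|^2dt=2\int_0^\infty\!\!\int_s^\infty\|q(t)\|^2\,dt\,ds\le2\tau^2\|q\|^2 .$$
As in the usual proof of Carlson's inequality, apply the Cauchy–Schwarz inequality with the weight $1+t^2/(2\tau^2)$. This yields
$$\Big(\int_0^\infty\|Cq(t)\|\,dt\Big)^2\le\pi\sqrt2\,\tau\|q\|^2\le9\|q\|^2\sum_j\frac1{\sigma_j}.\qquad\square$$

## Appendix C. Proof of Lemma 3

(i) Since $D\succ0$, the integral defining $\mathcal B_\alpha$ is finite exactly on the spectral subspace with $2\sigma_i>\alpha$. This subspace is the range of $E=E_\alpha$. Define $\widetilde F$ by $(F+\frac\alpha2I)E=E\widetilde F$, and let $\widetilde D=E^\top DE$.

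By the definition of $E$, the observability Gramian of $(\widetilde F,CE)$ is the identity. Thus $\widetilde F+\widetilde F^\top=-\widetilde D$, and consequently
$$FY_\alpha+Y_\alpha F^\top+\alpha Y_\alpha=-Y_\alpha DY_\alpha,\qquad\operatorname{tr}(DY_\alpha)=\sum_i\max\{2\sigma_i-\alpha,0\}.\tag{C.1}$$
The ellipsoids decrease with $\alpha$. For $\alpha<\beta$, it follows that
$$Y_\alpha-Y_\beta\succeq0,\qquad\operatorname{tr}\big(D(Y_\alpha-Y_\beta)\big)\le n(\beta-\alpha).\tag{C.2}$$
As $D\succ0$, this proves continuity. The remaining assertions of (i) follow from $F+F^\top=-D$ and the definition of $\mathcal B_\alpha$.

(ii) Let $\mu=\beta-\alpha$ and $w=E^\top v$, so that $\|w\|\le1$. Define
$$\widetilde W=\mu\int_0^\infty e^{-\mu t}e^{\widetilde Ft}ww^\top e^{\widetilde F^\top t}dt .$$
Since $e^{\widetilde Ft}$ is a contraction, $\operatorname{tr}\widetilde W\le1$, and so $v^\top Wv=w^\top\widetilde Ww\le1$. The identity
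$$\widetilde F\widetilde W+\widetilde W\widetilde F^\top=\mu\widetilde W-\mu ww^\top$$
gives $FW+WF^\top\preceq\beta W$. Taking its trace gives $\operatorname{tr}(DW)\le\mu\le\beta$.

It remains to bound $v^\top Wv$ from below. Let $L\succeq0$ be defined as $\widetilde W$, with $\widetilde F^\top$ in place of $\widetilde F$. Then $w^\top Lw=w^\top\widetilde Ww$ and
$$\mu ww^\top=\mu L-\widetilde F^\top L-L\widetilde F .\tag{C.3}$$
Multiplying (C.3) by $L$ and taking traces gives
$$\mu\,v^\top Wv=\mu\operatorname{tr}L^2+\operatorname{tr}(L\widetilde DL).\tag{C.4}$$

One has $Y_\beta=E\widetilde YE^\top$, where $\widetilde Y$ is the matrix $Y_\mu$ of the pair $(\widetilde F,CE)$. Put $Z=I-\widetilde Y$. Then $0\preceq Z\preceq I$ and $w^\top Zw=\Delta$. By (C.2),
$$\operatorname{tr}(Z\widetilde DZ)\le\operatorname{tr}(\widetilde DZ)\le n\mu .$$
Equation (C.1) for the pair $(\widetilde F,CE)$ gives
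$$\widetilde FZ+Z\widetilde F^\top=\mu\widetilde Y+Z\widetilde DZ-Z\widetilde D-\widetilde DZ\succeq-Z\widetilde D-\widetilde DZ .$$
Multiply (C.3) by $Z$ and take traces. The last inequality, the Cauchy–Schwarz inequality and (C.4) yield
$$\begin{aligned}\mu\Delta&\le\mu\operatorname{tr}(LZ)+2\operatorname{tr}(L\widetilde DZ)\\&\le\big(\mu\operatorname{tr}L^2+\operatorname{tr}(L\widetilde DL)\big)^{1/2}\big(\mu\operatorname{tr}Z^2+4\operatorname{tr}(Z\widetilde DZ)\big)^{1/2}\\&\le(\mu\,v^\top Wv)^{1/2}(5n\mu)^{1/2}.\end{aligned}$$
Hence $v^\top Wv\ge\Delta^2/(5n)$. □

## Appendix D. Proof of Lemma 4

Let $\Psi(X)$ be the Gaussian expectation of $c$ with covariance $X$. It is continuous in $X$, because $c$ is continuous with quadratic growth. By Jensen's inequality, $\Phi$ is nondecreasing in the semidefinite order.

The differential inequality implies $X(t+\tau)\succeq e^{F\tau}X(t)e^{F^\top\tau}$. Taking expectations in (5) therefore gives
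$$\Phi(X(t))\le\Phi(X(t+\tau))+\int_0^\tau\Psi\big(e^{Fs}X(t)e^{F^\top s}\big)ds .$$
Summing over a partition of $[0,t_1]$ and letting its mesh tend to zero, we obtain
$$\Phi(X(0))\le\Phi(X(t_1))+\int_0^{t_1}\Psi(X(t))\,dt .$$

To estimate $\Psi(X)$, let $s^2=v^\top Xv$ with $s\in[s_0,2]$. Decompose the Gaussian vector as $\xi=\chi b+\xi'$, where $\chi=v^\top\xi/s$ is standard normal, $b=Xv/s$, and $\xi'$ is centered and independent of $\chi$. Since $2/(s\kappa)\ge1/\kappa$,
$$\Psi(X)\le\frac1{4s}\Big(\|Cb\|^2\,\mathbb E|\chi|+\mathbb E\|C\xi'\|^2\;\mathbb E\min\{|\chi|^{-1},\kappa\}\Big).$$
Here $\mathbb E|\chi|\le1$, and
$$\mathbb E\min\{|\chi|^{-1},\kappa\}=\int_0^\kappa\mathbb P(|\chi|<1/t)\,dt\le1+\ln\kappa .$$
As $\|Cb\|^2+\mathbb E\|C\xi'\|^2=\operatorname{tr}(DX)$, it follows that
$$\Psi(X)\le\frac{1+\ln\kappa}{4s_0}\operatorname{tr}(DX),$$
which completes the proof. □
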